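# Asymptotically narrowest simultaneous bands in varying coefficient models, with and without a correct guide

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the smallest asymptotic radius, including its constant, of a simultaneous confidence band for the $p$ coefficient functions of a varying coefficient model with quasi-likelihood. We assume that $p=n^{o(1)}$, that the design is regular, that the errors are subexponential, and that the departure from a linearly parametrized guide lies in a known Hölder ball. Bands are taken over an interior interval, and the lower bounds are for exponential family responses. The radius has the Korostelev–Donoho constant when $p\ll\log n$ and a Pinsker-type constant when $p\gg\log n$. Between these regimes it is determined by a sphere-packing problem, and a matrix-valued kernel attains it. We then determine how much narrower a uniformly valid band can be when the guide happens to be correct. For $p=o(\log n)$, a correct guide is worth exactly a factor of four in sample size, and an optimal band is centered halfway between the guide and the smoother. For $p\gg\log n$ the gain is unbounded.

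**Keywords:** confidence band; exact minimax constant; optimal recovery; parametrically guided estimation; varying coefficient model

## 1. Introduction

An analyst often has a plausible parametric description of a regression function but is unwilling to rest the conclusions on it. Guided estimation addresses this situation by fitting the parametric model and correcting the fit nonparametrically (Hjort and Glad 1995; Glad 1998; Fan, Wu, and Feng 2009). Davenport, Maity, and Wu (2015) developed the method for varying coefficient models (VCMs; Hastie and Tibshirani 1993; Cai, Fan, and Li 2000). They showed that, at a fixed point and a fixed coefficient function, a guide changes the bias and leaves the variance alone.

Their data analysis draws its conclusions from confidence limits along whole curves, and the guided limits were about as wide as the unguided ones. This raises two questions. How narrow can a valid band for all the coefficient functions be? How much narrower can it be when the guide is right, if it must stay valid when the guide is wrong?

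For a single regression function, the first question is answered by the exact sup-norm constants of Korostelev (1993) and Donoho (1994a). Bertin (2004) and Gaïffas (2007) extended these to random designs. For VCMs, Fan and Zhang (2000) and Zhang and Peng (2010) construct bands from the maximal deviation of local polynomial estimators. Klopp and Pensky (2015) and Benhaddou, Chokri, and Pinschenat (2026) give minimax rates under quadratic loss. None of these results identifies the best band for a growing vector of functions.

On the second question, Low (1997) and Genovese and Wasserman (2008) showed that uniformly valid intervals and bands for one function cannot improve in order at smooth functions. Armstrong and Kolesár (2018) bound the possible gain sharply for an interval at one point, and Dümbgen (2003) gives sharp constants under shape restrictions. Recent minimax results for black-box guides (Li and Zhang 2026; Zhou 2026) concern estimation risk rather than coverage.

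In this paper we answer the first question for every Hölder exponent $s>0$ and every $p=n^{o(1)}$. We answer the second for $p=o(\log n)$: the radius can be multiplied by $4^{-s/(2s+1)}$, and by no smaller constant. To our knowledge, the first result is new for growing $p$, and the second is new even for ordinary Gaussian regression. Both assume a known Hölder ball, a linearly parametrized guide, an interior interval and the regularity conditions of Section A.1. The lower bounds also assume an exponential family.

Several ideas are borrowed. The change of measure in the first lower bound is modeled on sphere-packing arguments (Shannon 1959). Our duality combines the hardest one-dimensional subproblems of Donoho (1994b) with an entropy-constrained game of the kind studied by Levy and Nikoukhah (2004). The second lower bound uses sparse mixtures, as in Ingster (1997) and Donoho and Jin (2004).

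Section 2 presents the estimators and the two theorems. Section 3 treats the choice of kernels and evaluates the constant. Section 4 discusses what remains open, and the proofs are in the Appendix.

## 2. Guided Bands for Varying Coefficient Models

We observe $n$ independent copies of $(X,T,Y)$, with $X\in\mathbb R^p$ and $T\in[0,1]$, such that

$$E(Y\mid X,T)=\mu\{X^T\theta(T)\},\qquad \operatorname{var}(Y\mid X,T)=V\{E(Y\mid X,T)\}.\tag{1}$$

The inverse link $\mu$ and the variance function $V$ are known. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix.

### 2.1. Framework and Local Likelihood Estimation

Let $Q(u,y)$ be the quasi-likelihood as a function of the linear predictor, and let $Q_j=\partial^jQ/\partial u^j$. Thus $Q_1(u,y)=\{y-\mu(u)\}\mu'(u)/V\{\mu(u)\}$. With $\omega=\mu'^2/V(\mu)$ and $f_T$ the density of $T$, define

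$$\Gamma_\theta(t)=f_T(t)E[\omega\{X^T\theta(t)\}XX^T\mid T=t],\qquad \Sigma_\theta(t)=\Gamma_\theta(t)^{-1}.$$

The guides form a linear space $\mathcal G$, for instance a cubic for one coefficient and a quadratic for another. The population guide $\gamma_\theta$ maximizes $E\,Q\{X^T\gamma(T),Y\}$ over $\gamma\in\mathcal G$. The guide is *correct* if $\theta\in\mathcal G$, in which case $\gamma_\theta=\theta$.

Fix $s>0$, let $k$ be the largest integer strictly below $s$, and put $r=2s/(2s+1)$. Let $\mathcal H_J$ be the set of functions $f:\mathbb R\to\mathbb R^J$ with

$$|f^{(k)}(u)-f^{(k)}(v)|\le|u-v|^{s-k}.$$

The parameter set $\Theta$ consists of the $\theta$ such that:

- $\eta=\theta-\gamma_\theta$ is the restriction to $[0,1]$ of a member of $L\mathcal H_p$;
- $|X^T\theta(t)|$ and $|X^T\gamma_\theta(t)|$ are bounded by a constant $M$.

Thus $L$ measures the quality of the guide. We call $\theta^\circ\in\mathcal G$ *interior* if $|X^T\theta^\circ(t)|\le M/2$.

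Fix a nondegenerate compact interval $I\subset(0,1)$. A *band* has a data-dependent center $\tilde\theta$ and radius $\tilde\rho$. It *covers* if $|\tilde\theta(t)-\theta(t)|\le\tilde\rho(t)$ for all $t\in I$, and it then gives limits for $x^T\theta(t)$ simultaneously in $x$ and $t$. It is *honest at level* $1-\alpha$ if $\liminf_n\inf_\Theta P_\theta(\text{cover})\ge1-\alpha$.

The relevant scales are

$$\ell=\frac{\log(nL^2)}{2s+1},\qquad m=p+\ell,\qquad h=\Big(\frac m{nL^2}\Big)^{1/(2s+1)},\qquad \psi=Lh^s=\Big(\frac m{nh}\Big)^{1/2}.$$

The first $n_0=\lfloor n/\log n\rfloor$ observations give a pilot, which is a binned version of the additively guided estimator of Davenport et al. (2015). Fit $\hat\gamma\in\mathcal G$ by quasi-likelihood, and divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. On each cell, let $\bar\theta$ maximize the quasi-likelihood among functions equal to $\hat\gamma$ plus a polynomial of degree at most $k$. For a cell of length $h'$, set

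$$\bar\Sigma^{-1}=(n_0h')^{-1}\sum_{i\le n_0,\ T_i\in\text{cell}}\omega\{X_i^T\bar\theta(T_i)\}X_iX_i^T .$$

If a maximizer or an inverse does not exist, the procedures below may be defined arbitrarily.

### 2.2. Guided Estimation

Let $\mathcal K$ be the set of smooth, compactly supported kernels with $\int K=1$ and $\int u^jK=0$ for $1\le j\le k$. Define

$$b(K,f)=\int Kf-f(0),\qquad B(K)=\sup_{f\in\mathcal H_1}|b(K,f)|,\qquad A_s=\sup\{f(0):f\in\mathcal H_1,\ \|f\|\le1\}.$$

Here $A_s$ is the optimal recovery constant of Donoho (1994a). For $s\le1$ it equals $\{(s+1)(2s+1)/(4s^2)\}^{r/2}$.

**2.2.1. Matrix Kernel Correction.** In each cell, divide the eigenvalues of $\bar\Sigma$ into groups, with spectral projections $\Pi_g$. Choose $K_g\in\mathcal K$, and put $\mathbf K=\sum_gK_g\Pi_g$ and $\mathbf K_h=\mathbf K(\cdot/h)/h$. With $n_1=n-n_0$, define for $t$ in that cell

$$\hat\theta_{\mathbf K}(t)=\hat\gamma(t)+\int\mathbf K_h(v-t)(\bar\theta-\hat\gamma)(v)\,dv+\frac1{n_1}\sum_{i>n_0}\mathbf K_h(T_i-t)\bar\Sigma X_i\,Q_1\{X_i^T\bar\theta(T_i),Y_i\}.\tag{2}$$

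This is a single scoring step in which different linear combinations of the coefficients may be smoothed differently. We write $\hat\theta_K$ when all the $K_g$ equal $K$.

**2.2.2. Midpoint Correction.** The next construction is intended for $p=o(\log n)$. Fix $\varepsilon>0$. In each cell, let $\bar\sigma^2$ be $\|\bar\Sigma\|$ rounded up to a power of $1+\varepsilon$, and put $\delta=\bar\sigma/\sqrt2$. Choose $K\in\mathcal K$ with

$$B(K)+\delta\|K\|\le(1+\varepsilon)A_s\delta^r,$$

and set $q(t)=2(1+\varepsilon)\delta\|K\|$ on the cell. Accept the guide if $|\hat\theta_K(t)-\hat\gamma(t)|\le\psi q(t)$ throughout $I$. In that case report

$$\tilde\theta=\tfrac12(\hat\gamma+\hat\theta_K),\qquad \tilde\rho=\psi\{B(K)+(1+\varepsilon)q/2\}.\tag{3}$$

Otherwise report the band of Theorem 2.1(a) below.

### 2.3. Asymptotic Properties

Take variances $\sigma_1^2,\dots,\sigma_J^2>0$ and nonnegative weights with $\sum_j\kappa_j+\xi=1$. For $K_1,\dots,K_J\in\mathcal K$, put $v_j=\sigma_j^2\|K_j\|^2$. For $0<\tau<1/\max_jv_j$, define

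$$F(K,\tau)=\sup_{f\in\mathcal H_J}\sum_j\frac{b(K_j,f_j)^2}{1-\tau v_j}+\frac1\tau\Big\{2\xi-\sum_j\kappa_j\log(1-\tau v_j)\Big\},\qquad \mathcal C=\inf_{K,\tau}F(K,\tau).\tag{4}$$

For a $p\times p$ matrix $\Sigma$, let $\mathcal C_n(\Sigma)$ be this value when the $\sigma_j^2$ are its eigenvalues, $\kappa_j=1/m$ and $\xi=\ell/m$. The critical radius is

$$\rho_\theta(t)=\psi\,\mathcal C_n\{\Sigma_\theta(t)\}^{1/2}.$$

**Theorem 2.1:** *Assume (A1)–(A4) of Section A.1, which include $p=n^{o(1)}$, and fix $\varepsilon\in(0,1)$.*

*(a) The kernels in (2) can be chosen from the pilot sample so that*

$$\inf_{\theta\in\Theta}P_\theta\{|\hat\theta_{\mathbf K}(t)-\theta(t)|\le(1+\varepsilon)\rho_\theta(t)\text{ for all }t\in I\}\to1.$$

*Also $\psi\,\mathcal C_n(\bar\Sigma)^{1/2}/\rho_\theta(t)\to1$ in probability, uniformly in $t$ and $\theta$. Hence the plug-in band has coverage tending to one uniformly.*

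*(b) If the response follows an exponential family as in (A5), then*

$$\sup_{\tilde\theta}\ \inf_{\theta\in\Theta}P_\theta\{|\tilde\theta(t)-\theta(t)|\le(1-\varepsilon)\rho_\theta(t)\text{ for all }t\in I\}\to0,$$

*where the supremum is over all estimators.*

Theorem 2.1 concerns the least favorable $\theta$. The next result describes how far below that radius an honest band can go when the guide is correct.

**Theorem 2.2:** *Assume (A1)–(A4), and fix $\varepsilon\in(0,1)$.*

*(a) If $p/\log n\to0$, there is a band with the following properties. With probability tending to one uniformly over $\Theta$, it covers and $\tilde\rho\le(1+\varepsilon)\rho_\theta$ on $I$. With probability tending to one uniformly over $\mathcal G\cap\Theta$,*

$$\tilde\rho\le(1+\varepsilon)\,4^{-s/(2s+1)}\rho_\theta\quad\text{on }I.\tag{5}$$

*(b) If $p/\log n\to0$ and (A5) holds, every band that is honest at level $1-\alpha$ satisfies, at every interior $\theta^\circ\in\mathcal G$,*

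$$\limsup_nP_{\theta^\circ}\{\tilde\rho\le(1-\varepsilon)\,4^{-s/(2s+1)}\rho_{\theta^\circ}\text{ on }I\}\le\alpha.$$

*(c) If $p/\log n\to\infty$, part (a) holds with (5) replaced by $\tilde\rho\le\varepsilon\rho_\theta$.*

The factor in (5) is the effect of replacing $n$ by $4n$, and it equals $0.574$ when $s=2$. The gain costs nothing, to first order, in the worst-case radius.

**Remark 1:** The midpoint works because of a symmetry. Write the smoothed residual as a mean $\nu$ plus noise $N$. The test controls $\sup_t|\nu+N|$, whereas the error of the midpoint is $(N-\nu)/2$ plus the smoothing bias. Lemma A.3 shows that $\sup_t|\nu+N|$ and $\sup_t|\nu-N|$ are nearly equal in the same sample, whatever $\nu$ is.

## 3. Optimal Kernel Selection

The minimization (4) has a dual that describes the least favorable functions. Put $\Lambda(w)=w-1-\log w$.

**Proposition 3.1:** *If $\xi$ and all the $\kappa_j$ are positive, then*

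$$\mathcal C=\sup\ \sum_j\varphi_j(0)^2\,\frac{\kappa_jw_j}{\kappa_jw_j+(S_j-d_j)^2},\qquad S_j=\|\varphi_j\|/\sigma_j.\tag{6}$$

*The supremum is over square integrable $\varphi\in\mathcal H_J$, $d_j\in[0,S_j]$ and $w_j\ge1$ such that*

$$\sum_j\{d_j^2+\kappa_j\Lambda(w_j)\}\le2\xi.\tag{7}$$

*For each $\varepsilon>0$, a value of at least $\mathcal C-\varepsilon$ is reached by some $\varphi$ supported in $[-R,R]$. Here $R$ depends only on $\varepsilon$, $s$, $J$ and positive upper and lower bounds for the $\sigma_j$.*

There are about $e^\ell$ disjoint smoothing windows. In the worst of them, the noise cancels an amount $d_j$ of the signal $S_j$ and has its variance inflated by $w_j$. Condition (7) says that this event is likely to occur in some window. The fraction in (6) is the resulting squared sine of the angle between signal and observation.

**Proposition 3.2:** *If $\Sigma=\sigma^2\mathbf I$, then*

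$$\psi^2\mathcal C_n(\Sigma)=A_s^2L^{2(1-r)}\,\frac w{2s+1}\Big\{\frac{4s^2}{2s+1-w}\cdot\frac{p\sigma^2}n\Big\}^r,\tag{8}$$

*where $w$ is the unique root in $(1,2s+1)$ of*

$$\frac{2s(w-1)}{2s+1-w}-\log w=\frac{2\ell}p.\tag{9}$$

*For general $\Sigma$ with eigenvalues bounded away from zero and infinity, $\mathcal C_n(\Sigma)\asymp1$, and*

$$\psi^2\mathcal C_n(\Sigma)\sim A_s^2L^{2(1-r)}\times\begin{cases}(2\ell\|\Sigma\|/n)^r,&p/\ell\to0,\\[2pt] r^r(1-r)^{1-r}(\operatorname{tr}\Sigma/n)^r,&p/\ell\to\infty.\end{cases}\tag{10}$$

The first line of (10) is the Korostelev–Donoho value. The second is the minimax linear mean squared error at a point, which becomes exact as in Pinsker (1980).

Neither limit describes the transition well. Take $s=2$, fixed $L$, $\Sigma=\sigma^2\mathbf I$ and $p\sim\log n$. Then $w\approx1.788$, and (8) is about $2.69$ times the first expression and $2.13$ times the second.

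To choose the kernels in Theorem 2.1(a), round the eigenvalues of $\bar\Sigma$ up to powers of $1+\varepsilon$ and group equal values. Give a group of size $p_g$ the weight $\kappa_g=p_g/m$, and take a near-minimizer of (4). Section A.3 shows that a fixed finite list of candidates suffices. Bandwidths are chosen at the same time, because $\mathcal K$ is closed under dilation.

## 4. Discussion

Under our conditions, a guide can narrow a valid band in two ways. If it is known to reduce $L$, the radius falls in proportion to $L^{1/(2s+1)}$, apart from the change in $\ell$. If it merely happens to be correct and $p=o(\log n)$, it is worth four times the data and no more. The lower bounds hold for all procedures, so a multiplicative correction cannot do better on $\Theta$.

We have not found the exact radius at a correct guide when $p$ is of order $\log n$ or larger; Theorem 2.2(c) gives only an upper bound. Unknown $s$ and $L$, boundary points, nonlinearly parametrized guides and polynomially growing $p$ are also outside our results. All statements are first-order asymptotics, and we have not studied finite-sample performance.

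## Appendix A

### A.1. Assumptions, Definitions and Facts

The constants $s$, $M$, $M'$, $a_0>0$ and $j_0$ do not depend on $n$.

- **(A1)** $p=n^{o(1)}$ and $n^{a_0-1/2}\le L\le n^{o(1)}$.
- **(A2)** $\mu$ is $C^3$ with $\mu'>0$, and $V$ is $C^2$ and positive on the range of $\mu$. Also $Q_2(u,y)<0$ for all $u$ and all $y$ in an interval containing the ranges of $Y$ and $\mu$. Uniformly over $\Theta$, $E[\exp\{|Y-E(Y\mid X,T)|/M'\}\mid X,T]\le2$.
- **(A3)** $|X|^2\le Mp$. The pair $(X,T)$ has a density $f(x,t)$ with respect to some measure $\pi(dx)\,dt$, and $\int|f(x,t)-f(x,t')|\pi(dx)\le M|t-t'|$. The eigenvalues of $\int xx^Tf(x,t)\pi(dx)$ lie in $[1/M,M]$.
- **(A4)** $\mathcal G$ is a linear subspace of $\{\sum_{j\le j_0}\alpha_je_j(t):\alpha_j\in\mathbb R^p\}$, where the $e_j$ are fixed, smooth and linearly independent.
- **(A5)** (Lower bounds only.) Given $(X,T)$, the response belongs to a regular natural exponential family with variance function $V$.

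Conditions (A2) and (A5) hold for the normal, Poisson and Bernoulli models with canonical links.

The letters $c$ and $C$ denote positive constants. We write $U\prec u_n$ if, for all $\delta,C>0$, we have $|U|\le n^\delta u_n$ with probability $1-O(n^{-C})$, uniformly over $\Theta$. By (A1),

$$m\prec1,\quad \ell\asymp\log n,\quad h^{-1}=e^\ell n^{o(1)},\quad n^{c-1}\le h\le n^{-c},\quad \psi\prec(nh)^{-1/2}.$$

It suffices to prove the theorems with errors $O(\varepsilon)$ in place of $\varepsilon$, where the implied constants do not depend on $\varepsilon$.

**Fact 1 (cut-off).** Suppose $f\in\mathcal H_J$ and $\int_{-R}^R|f|^2\le C$, with $R\ge1$. On each unit interval, $f$ is within a constant of its Taylor polynomial. By equivalence of norms on polynomials, $f,\dots,f^{(k)}$ are bounded on $[-R,R]$, uniformly in $R$. Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. Leibniz's rule then gives $f\chi(\cdot/R)\in\{1+O(R^{k-s})\}\mathcal H_J$.

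**Fact 2 (optimal recovery; Donoho 1994a).** For $\delta>0$,

$$A_s\delta^r=\sup\{f(0):f\in\mathcal H_1,\|f\|\le\delta\}=\inf_{K\in\mathcal K}\{B(K)+\delta\|K\|\},\tag{A.1}$$

and the supremum may be restricted to compactly supported $f$.

The first equality follows by scaling. For norms and $L^2$ kernels on $[-R,R]$, the second is the Hahn–Banach theorem. Members of $\mathcal K$ are dense among such kernels with the required moments. On that set $b(K,f)$ is continuous in $K$, uniformly over $f\in\mathcal H_1$. Fact 1 allows $R\to\infty$.

Optimizing the dilation of a near-minimizer shows that $\{B(K),\delta\|K\|\}$ can be made arbitrarily close to $(1-r,\,r)A_s\delta^r$.

**Fact 3 (rounding and grouping).** The value $\mathcal C$ is nondecreasing in each $\sigma_j$. Multiplying all the $\sigma_j^2$ by $\lambda\ge1$ multiplies it by at most $\lambda$, as is seen on replacing $\tau$ by $\tau/\lambda$.

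Indices with equal $\sigma_j$ and equal $\kappa_j$ can be merged, adding their weights, without changing $\mathcal C$. Indeed, $F$ is convex and symmetric in their kernels, so a common kernel $K$ suffices. For the corresponding block $f_g$ of $f$, we have $|b(K,f_g)|=b(K,e^Tf_g)$ for some unit vector $e$. Replacing $f_g$ by $e^Tf_g$ preserves the Hölder condition.

**Lemma A.1.** *Assume (A1)–(A4).*

*(i) On $\Theta$, the functions $\theta$ and $\Gamma_\theta$ are Hölder in $t$ with exponent $\min(s,1)$ and constant $\prec1$. Moreover,*

$$\sup|\hat\gamma-\gamma_\theta|\prec n^{-1/2},\qquad \sup|\bar\theta-\theta|\prec(nh)^{-1/2},\qquad \|\bar\Sigma-\Sigma_\theta(v)\|\prec n^{-c},$$

*the last for $v$ within $O(h)$ of the cell.*

*(ii) If $\theta^\circ$ is interior and $\sup|\theta-\theta^\circ|\prec\psi$, then $\gamma_\theta$ exists, and the coefficients of $\gamma_\theta-\theta^\circ$ are $\prec\psi$.*

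*Proof.* By (A3), $|\theta|$ and $|\gamma_\theta|$ are bounded. So the coefficients of $\gamma_\theta$ are bounded, and the derivatives of $\eta$ up to order $k$ are $O(1+L)$. Together with (A3), this gives the continuity statements.

Each fit maximizes a concave function

$$\beta\mapsto(n_0h')^{-1}\sum_iQ(o_i+o_i'+G_i^T\beta,Y_i),$$

summed over an interval of length $h'$, with regressors $|G_i|\prec1$.

- For the guide, $h'=1$, $o_i=X_i^T\gamma_\theta(T_i)$ and $o_i'=0$. The score at $o_i$ has mean zero.
- For a cell, $o_i$ also includes the Taylor polynomial of $\eta$, and $o_i'=X_i^T(\hat\gamma-\gamma_\theta)(T_i)$. The normalized score at $o_i$ has mean $\prec\psi$.

In both cases the expected negative Hessian at $o_i$ is at least $c\mathbf I$. On compact sets of $u$, the functions $Q_1,Q_2,Q_3$ are $O(1+|y|)$. Bernstein's inequality therefore shows that the gradient at zero is $\prec(nh')^{-1/2}$. It also shows that the negative Hessian is at least $c\mathbf I/2$ on the ball of radius $(nh')^{-1/4}$. By concavity, the maximizer is $\prec(nh')^{-1/2}$. We apply this first to the guide and then to the cells. A further application of Bernstein's inequality gives the bound for $\bar\Sigma$.

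For (ii), apply the same concavity argument to the population criterion, whose gradient at $\theta^\circ$ is $\prec\psi$. ∎

In the upper bounds we condition on a pilot sample for which these estimates hold, and all $K_g$ come from a fixed finite list. Define

$$b(t)=\psi^{-1}\Big\{\int\mathbf K(u)\eta(t+hu)\,du-\eta(t)\Big\},\qquad D=\int\mathbf K\bar\Sigma\mathbf K,$$

$$N(t)=\sum_{i>n_0}N_i(t),\qquad N_i(t)=(n_1\psi)^{-1}\mathbf K_h(T_i-t)\bar\Sigma X_iQ_1\{X_i^T\theta(T_i),Y_i\}.$$

The $N_i(t)$ are independent and centered, and they vanish unless $|T_i-t|\le Ch$. Also

$$|N_i(t)|\le n^{o(1)}(nh)^{-1/2}|Y_i-E(Y_i\mid X_i,T_i)|,\qquad \|m\operatorname{cov}N(t)-D\|\to0.\tag{A.2}$$

**Lemma A.2.** *Uniformly over $\Theta$,*

$$\sup_I|\psi^{-1}(\hat\theta_{\mathbf K}-\theta)-b-N|\to0\quad\text{in probability}.$$

*Suppose that $\tau\ge c$ and $\tau\|D\|\le1-c$ in each cell. Let $y=b$ or $y=0$, and fix $\varepsilon'>0$. With probability tending to one uniformly, for all $t\in I$,*

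$$|y+N|^2\le y^T(\mathbf I-\tau D)^{-1}y+\frac{2\ell-\log\det(\mathbf I-\tau D)}{m\tau}+\varepsilon'.\tag{A.3}$$

*Proof.* Subtract $\psi N(t)$ from the last term of (2). By Taylor expansion and Lemma A.1, the difference has mean $\int\mathbf K_h(v-t)(\theta-\bar\theta)(v)\,dv$, up to an error $\prec n^{-c}\psi$. By Bernstein's inequality on a polynomially fine net, its fluctuation is $\prec(nh)^{-1}$ uniformly in $t$. Replacing $\hat\gamma$ by $\gamma_\theta$ costs $\prec n^{-1/2}\le n^{-c}\psi$. This proves the expansion.

By (A.2) and a third-order expansion of the exponential, for a small $c>0$,

$$Ee^{z^TN(t)}\le2\exp\{z^T\operatorname{cov}N(t)\,z/2\},\qquad |z|\le n^c.$$

We now use Gaussian integration, as in Hsu, Kakade, and Zhang (2012). If $G$ is standard normal and $|x|\le n^{c/2}$, completing the square gives

$$e^{\tau m|x|^2/2}\le2E\big[e^{\sqrt{\tau m}\,G^Tx};\ \sqrt{\tau m}\,|G|\le n^c\big].$$

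Take $x=y+N(t)$, which is $\prec1$, and put $D'=m\operatorname{cov}N(t)$. Then

$$E\big[e^{\tau m|x|^2/2};|x|\le n^{c/2}\big]\le4\det(\mathbf I-\tau D')^{-1/2}\exp\{\tau m\,y^T(\mathbf I-\tau D')^{-1}y/2\}.$$

By Markov's inequality, (A.3) with $\varepsilon'/2$ in place of $\varepsilon'$ fails at a given $t$ with probability at most $4e^{-\ell-c\varepsilon'm}+O(n^{-10})$.

Take a union bound over a net of mesh $hn^{-\delta}$ in each cell, with $\delta$ small. Between net points, $N$ changes by $o(1)$, because Bernstein's inequality gives $\sup|dN/dt|\prec h^{-1}$ within cells. Also $|b(t)-b(t')|\le C(|t-t'|/h)^{s-k}$, because $\eta(\cdot+t)-\eta(\cdot+t')$ has $k$th derivative bounded by $L|t-t'|^{s-k}$. ∎

**Lemma A.3.** *Let $\nu=\eta/\psi+b$, and let $q(t)\asymp1$ be constant on cells and determined by the pilot sample. Uniformly over $\Theta$,*

$$\sup_I\frac{|\nu+N|}q-\sup_I\frac{|\nu-N|}q\to0\quad\text{in probability}.$$

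*Proof.* Within cells, $\nu$ and $N$ have polynomially bounded values and derivatives, with probability tending to one. Use polynomially fine nets of $I$ and of the unit sphere. Up to $o(1)$, the two suprema become $\max_j(y_j\pm\sum_i\zeta_{ij})$, where the $y_j$ are nonrandom and $\zeta_{ij}=x_j^TN_i(t_j)/q(t_j)$ for unit vectors $x_j$. The number $J_n$ of indices satisfies $\log J_n\prec1$.

Following Chatterjee (2005), replace the maximum by

$$H(y)=\beta^{-1}\log\sum_je^{\beta y_j},\qquad \beta=\log J_n\log n.$$

This changes it by at most $1/\log n$. Let $\pi_j=\partial_jH(y)$; these are probability weights. For $l=1,2,3$, the $l$th derivative of $u\mapsto H(y+u\zeta)$ on $[-1,1]$ is bounded by

$$C\beta^{l-1}e^{2\beta\max_j|\zeta_j|}\sum_j\pi_j|\zeta_j|^l.\tag{A.4}$$

Change the signs of the vectors $\zeta_i$ one at a time, expanding about the sum with $\zeta_i$ omitted. The weights $\pi_j$ are then independent of $\zeta_i$. The linear term has mean zero, and the quadratic term does not depend on the sign. By (A.2) and (A.4), the two expectations of $H$ differ by $\prec n\cdot h(nh)^{-3/2}=(nh)^{-1/2}$.

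The Efron–Stein inequality and (A.4) with $l=1$ bound each variance by $Cn\max_jE\zeta_{ij}^2=O(1/m)$. Since $m\to\infty$, the result follows. ∎

### A.2. Proof of Propositions 3.1 and 3.2

For $\tau v<1$, direct maximization gives

$$\frac{b^2}{1-\tau v}-\frac\kappa\tau\log(1-\tau v)=\max_{d\ge0,\,w\ge1}\Big\{(|b|+d\sqrt v)^2+\kappa vw-\frac{d^2+\kappa\Lambda(w)}\tau\Big\}.\tag{A.5}$$

Let $(\varphi,d,w)$ satisfy (7). Since $|b(K_j,\varphi_j)|\ge|\varphi_j(0)|-S_j\sqrt{v_j}$, we obtain

$$F\ge\sum_j\big[\{|\varphi_j(0)|-(S_j-d_j)\sqrt{v_j}\}_+^2+\kappa_jw_jv_j\big].$$

Minimizing over each $v_j$ shows that $\mathcal C$ is at least the supremum in (6).

*A mixed strategy.* For the converse, fix $R$ and work in $L^2[-R,R]$. For arbitrary $K_j,a_j$ in this space, $\lambda\ge0$, $f\in\mathcal H_J$ and $w_j\ge1$, put

$$\Phi=2\xi\lambda+\sum_j\Big[\{f_j(0)-\langle K_j,f_j+\sigma_ja_j\rangle\}^2+\kappa_jv_jw_j-\lambda\{\|a_j\|^2+\kappa_j\Lambda(w_j)\}\Big].$$

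If all $K_j$ satisfy the moment conditions and all $v_j<\lambda$, then (A.5) shows that the supremum over $(f,a,w)$ is $F(K,1/\lambda)$. Otherwise the supremum is infinite. By the density noted in Fact 2, it is always at least $\mathcal C$.

The closed convex sets $\{(K,\lambda):\Phi\le\mathcal C-\varepsilon\}$, indexed by $(f,a,w)$, thus have empty intersection. The set indexed by $(0,0,1)$ is bounded, hence weakly compact. So finitely many of the sets already have empty intersection. By the separation theorem, there is a finitely supported random choice of $(f,a,w)$ with $E\Phi\ge\mathcal C-\varepsilon$ for all $(K,\lambda)$.

Put $\bar w_j=Ew_j$. Letting $\lambda\to\infty$ and using the convexity of $\Lambda$ gives

$$\sum_j\{E\|a_j\|^2+\kappa_j\Lambda(\bar w_j)\}\le2\xi.$$

Taking $\lambda=0$ gives $\sum_j\Delta_j\ge\mathcal C-\varepsilon$, where

$$\Delta_j=\min_K\big[E\{f_j(0)-\langle K,f_j+\sigma_ja_j\rangle\}^2+\kappa_j\sigma_j^2\bar w_j\|K\|^2\big].$$

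*Reduction to one function per coordinate.* Set $\varphi_j=0$ and $d_j=0$ if $\Delta_j=0$. Otherwise drop the index $j$ and let $K$ be the minimizer. Write $Z=f(0)-\langle K,f+\sigma a\rangle$ and $z^2=EZ^2$. The normal equation gives

$$E\{Z(f+\sigma a)\}=\kappa\sigma^2\bar wK,\qquad \Delta=z^2+\kappa\sigma^2\bar w\|K\|^2=E\{Zf(0)\}.$$

In particular $z>0$. Define $\varphi=E(Zf)/z$ and $\bar a=E(Za)/z$. By the Cauchy–Schwarz inequality in each coordinate, the resulting vector $(\varphi_j)$ lies in $\mathcal H_J$, and $\|\bar a\|^2\le E\|a\|^2$.

Take $d=\min(S,\|\bar a\|)$, so that (7) holds with $w=\bar w$. We have $\varphi(0)=\Delta/z$ and

$$(S-d)^2\le\|\varphi/\sigma+\bar a\|^2=\kappa\bar w(\Delta-z^2)/z^2.$$

Hence the $j$th term of (6), with norms on $[-R,R]$, is at least $\Delta_j$.

*Compact support.* Condition (7) implies $d_j^2\le2$ and $\kappa_jw_j\le6$. Dilating a fixed kernel shows that $|\varphi_j(0)|\le C(a^s+a^{-1/2}S_j)$ for $0<a\le R$. So the $j$th term of (6) is at most $C(a^{2s}/S_j^2+1/a)$ when $S_j\ge3$.

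Choose $a$ large and then $S_0$ large, independently of $R\ge a$. Deleting the coordinates with $S_j>S_0$ loses at most $\varepsilon$. Apply Fact 1 to the remaining coordinates, divide by $1+O(R^{k-s})$, and replace $d_j$ by $\min(d_j,S_j)$. The $S_j$ do not increase, so for large $R$ this loses at most another $\varepsilon$. Proposition 3.1 follows.

*The explicit value.* Let $\Sigma=\sigma^2\mathbf I$. By Fact 3 we may take $J=1$ and $\kappa=p/m$. The left side of (9) increases from $0$ to $\infty$ on $(1,2s+1)$, so the root is unique. Put

$$S^2=\frac{4s^2\kappa}{2s+1-w},\qquad d^2=\frac{\kappa(w-1)^2}{2s+1-w},\qquad \varphi_0=A_s(\sigma S)^r.$$

Then (7) holds with equality, and $(S-d)^2=\kappa(2s+1-w)$. By (6) and (A.1), $\mathcal C\ge(1-r)w\varphi_0^2$.

Conversely, use Fact 2 to choose $K$ with $B(K)$ close to $(1-r)\varphi_0$ and $\sqrt v$ close to $r\varphi_0/S$. Take $\tau v=1-1/w$. By (9),

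$$F=wB(K)^2+\frac{2s\kappa wv}{2s+1-w}.$$

This is arbitrarily close to $w\varphi_0^2\{(1-r)^2+r^2/(2s)\}=(1-r)w\varphi_0^2$, which proves (8). Comparison with multiples of the identity gives $\mathcal C_n(\Sigma)\asymp1$ in general.

If $p/\ell\to0$, then $w\to2s+1$, and (8) with $\sigma^2=\|\Sigma\|$ gives the upper bound in (10). For the lower bound, use only the largest eigenvalue in (6), with $S=d=\sqrt{2\xi}$ and $w=1$.

If $p/\ell\to\infty$, put $\delta^2=2s\operatorname{tr}\Sigma/m$. A common kernel from Fact 2, with $\tau=\sqrt\xi$, makes $F$ asymptotically as close as desired to $(1-r)A_s^2\delta^{2r}$. In (6), take $d_j=0$, $w_j=1$ and $\varphi_j=\sigma_jf/(\operatorname{tr}\Sigma)^{1/2}$, where $f$ is nearly extremal in (A.1). This gives the same value. ∎

### A.3. Proof of Theorem 2.1

**Part (a).** The rounded eigenvalues lie in a fixed finite set. For each subset of that set, the weights $(\kappa,\xi)$ range over a compact simplex.

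For fixed $(K,\tau)$, the function $F$ is affine in the weights with nonnegative coefficients. If new weights are at least $1-\varepsilon$ times the old ones, the new value of $\mathcal C$ is therefore at least $1-\varepsilon$ times the old value. It follows that a near-minimizer at one point of the simplex remains one on a neighborhood. By compactness, a fixed finite list always contains a pair $(K,\tau)$ with $F\le\mathcal C+O(\varepsilon)$.

Use this pair in each cell. Then $D\le\sum_gv_g\Pi_g$, and $u\mapsto\eta(t+hu)/\psi$ belongs to $\mathcal H_p$. By Fact 3, the right side of (A.3) with $y=b$ is at most $F+\varepsilon'$, and

$$F\le\mathcal C_n\{\Sigma_\theta(t)\}+O(\varepsilon).$$

Lemma A.2 now gives the error bound. Lemma A.1 and Fact 3 give the consistency of the plug-in radius.

**Part (b).** It suffices to show that every subsequence has a further subsequence along which the claim holds. Fix an interior $\theta^\circ$, for instance zero, and a point $t_*$ inside $I$. Put $\Sigma=\Sigma_{\theta^\circ}(t_*)$. Round its eigenvalues up to values $\sigma_g^2$ that are powers of $1+\varepsilon$. Let $E_g$ be the corresponding spectral subspaces, of dimensions $p_g=m\kappa_g$.

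*Step 1: choice of shapes.* Take a compactly supported near-maximizer from Proposition 3.1. Multiply $\varphi$, $d$ and $w-1$ by $1-\varepsilon$. Then $\varphi\in(1-\varepsilon)\mathcal H_J$, the left side of (7) is at most $2(1-\varepsilon)\xi$, and the value in (6) is at least $\mathcal C_n(\Sigma)-O(\varepsilon)$.

Pass to a subsequence on which the set of groups is fixed and the bounded scalar parameters converge. Call $g$ *small* if $\kappa_g\to0$, and *large* otherwise.

For a small group, let $\varsigma_g^2$ be the fraction in (6). Replace $\varphi_g$ by $\varsigma_g\varphi_g$, take $d_g$ equal to the new $S_g$, and take $w_g=1$. The value in (6) is unchanged. In terms of the old parameters, the Cauchy–Schwarz inequality gives

$$\varsigma_g^2S_g^2\le d_g^2+\kappa_gw_g=d_g^2+\kappa_g\Lambda(w_g)+o(1),$$

because $w_g\le6/\kappa_g$. So the left side of (7) grows by at most $o(1)$.

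Discard the groups with $\|\varphi_g\|\to0$; by (A.1), they contribute $o(1)$ to (6). If $\xi\to0$, no small group remains, and every large group has $d_g\to0$ and $w_g\to1$. In that case set $d_g=0$ and $w_g=1$, which again changes (6) by $o(1)$.

*Step 2: local experiments.* Choose $n_*=\lfloor e^{(1-\varepsilon/10)\ell}\rfloor$ centers within $e^{-\varepsilon\ell/20}$ of $t_*$, spaced by a large constant times $h$. Near a center $t_0$, and for $\zeta=(\zeta_g)$ with $\zeta_g\in E_g$, let

$$\theta_\zeta(t)=\theta^\circ(t)+(nh)^{-1/2}\sum_g\frac{\varphi_g\{(t-t_0)/h\}}{\|\varphi_g\|}\Sigma^{1/2}\zeta_g.\tag{A.6}$$

Write $X_i^T(\theta_\zeta-\theta^\circ)(T_i)=Z_i^T\zeta$, so that $|Z_i|\prec(nh)^{-1/2}$. By Bernstein's inequality and the continuity of $\Gamma_{\theta^\circ}$, with probability tending to one every window contains $O(nh)$ observations and satisfies

$$\sum_i\omega\{X_i^T\theta^\circ(T_i)\}Z_iZ_i^T=\mathbf I+O(n^{-c}).$$

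Condition on such a design. The windows are then independent, and the bounds below are uniform over windows and designs.

Let $U=\sum_iZ_iQ_1\{X_i^T\theta^\circ(T_i),Y_i\}$. Under (A5), $Q$ is the log-likelihood, so Taylor expansion gives

$$\sup_{|\zeta|^2\le Cm}\Big|\log\frac{dP_\zeta}{dP_0}-\zeta^TU+\frac{|\zeta|^2}2\Big|=o_P(1)\tag{A.7}$$

under each $P_{\zeta'}$ with $|\zeta'|^2\le Cm$. Indeed, the error in the Hessian and the cubic remainder are both $\prec n^{-c}$.

Under $P_\zeta$, the vector $U-\zeta$ has mean $O(n^{-c})$ and covariance $\mathbf I+O(n^{-c})$. The fourth moments of its centered summands add up to $o(1)$. Consequently,

$$|U_g-\zeta_g|^2=p_g+o_P(m).\tag{A.8}$$

*Step 3: the prior.* Independently over windows and groups, let $z_g$ be uniform on the unit sphere of $E_g$, and put $\zeta_g=\sqrt mS_gz_g$. The perturbation in (A.6) becomes

$$\psi\sum_g\varphi_g\{(t-t_0)/h\}\,\sigma_g^{-1}\Sigma^{1/2}z_g.$$

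The vectors $\sigma_g^{-1}\Sigma^{1/2}z_g$ are orthogonal and have length at most one. So each perturbation lies in $(1-\varepsilon)L\mathcal H_p$. So does their sum over windows, if the spacing constant is large enough.

By Lemma A.1(ii), $\gamma_\theta-\theta^\circ$ has Hölder seminorm $\prec Lh^s$, which is $o(L)$. Thus the prior is supported in $\Theta$. By Fact 3, $\rho_\theta(t_0)\sim\psi\,\mathcal C_n(\Sigma)^{1/2}$ uniformly over its support and over the centers.

Let $P$ be the joint law of $z$ and the responses in one window. Let $\tilde P$ have the same law for $z$, but generate the responses from

$$\zeta_g=\sqrt m(S_g-d_g)z_g+\sqrt{w_g-1}\,G_g.$$

Here $G$ is an independent standard normal vector conditioned on $|G|^2\le2m$, an event whose probability tends to one. Put $W_g=U_g-\sqrt m(S_g-d_g)z_g$. By Step 2, under $\tilde P$,

$$|W_g|^2=p_gw_g+o_P(m),\qquad z_g^TW_g=O_P(1).\tag{A.9}$$

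*Step 4: every estimator errs under $\tilde P$.* For a large group, let $z_g'$ be the reflection of $z_g$ that fixes the line through $U_g$. For a small group, let $z_g'=-z_g$.

The reflections preserve $U_g$ and the laws of $z$ and $G$. For small groups, $\zeta_g=0$ under $\tilde P$. By (A.7), the posterior densities of $z$ and $z'$ under $\tilde P$ therefore have ratio $1+o(1)$, uniformly, on an event of probability tending to one.

Any estimate of $\theta(t_0)$ misses one of the two corresponding values by at least half their distance. So its error is at least that half-distance with $\tilde P$-probability at least $1/2-o(1)$.

By (A.9), for a large group,

$$\tfrac14|z_g-z_g'|^2=1-\frac{(z_g^TU_g)^2}{|U_g|^2}=\frac{\kappa_gw_g}{\kappa_gw_g+(S_g-d_g)^2}+o_P(1).$$

For a small group the left side equals one. The squared half-distance is thus at least $\psi^2/(1+\varepsilon)$ times the value in (6), up to $o_P(\psi^2)$. Hence the event

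$$\mathcal E=\big\{|\tilde\theta(t_0)-\theta(t_0)|^2>\psi^2(\mathcal C_n(\Sigma)-O(\varepsilon))\big\}$$

has $\tilde P(\mathcal E)\ge1/2-o(1)$ for every estimator based on the window.

*Step 5: return to $P$.* Integrating (A.7) over $G$ gives, under $\tilde P$,

$$\log\frac{d\tilde P}{dP}\le\sum_g\Big\{\frac{|W_g-\sqrt m\,d_gz_g|^2}2-\frac{|W_g|^2}{2w_g}-\frac{p_g}2\log w_g\Big\}+o_P(1).$$

By (A.9), the right side equals

$$\frac m2\sum_g\{d_g^2+\kappa_g\Lambda(w_g)\}+o_P(m)\le(1-\varepsilon)\ell+o_P(m).$$

If $\xi$ has a positive limit, then $m\asymp\ell$, and so $P(\mathcal E)\ge\frac13e^{-(1-\varepsilon/2)\ell}$. If $\xi\to0$, then $\tilde P=P$ and the same bound holds.

The posterior is a product over windows. Thus the largest posterior probability of avoiding all the events $\mathcal E$ is the product of the largest such probabilities in the separate windows. For any estimator using all the data, the prior probability of avoiding them is at most

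$$\exp\{-n_*e^{-(1-\varepsilon/2)\ell}/3\}\to0.$$

Averaging over the design completes the proof. ∎

### A.4. Proof of Theorem 2.2

**Part (a).** Use the band of Section 2.2.2. Theorem 2.1(a) handles the event that the guide is rejected. With $\nu$ as in Lemma A.3, Lemmas A.1 and A.2 give, uniformly on $I$,

$$\frac{\hat\theta_K-\hat\gamma}\psi=\nu+N+o_P(1),\qquad \frac{(\hat\gamma+\hat\theta_K)/2-\theta}\psi=b+\frac{N-\nu}2+o_P(1).$$

On acceptance, $\sup_I|\nu+N|/q\le1+o_P(1)$. By Lemma A.3, the same bound holds for $\nu-N$. Since $|b|\le B(K)$, the probability of accepting and failing to cover tends to zero uniformly.

The radius in (3) is at most

$$\{1+O(\varepsilon)\}\,\psi A_s\{\|\Sigma_\theta(t)\|/2\}^{r/2}.$$

By (10), $\rho_\theta(t)\sim\psi A_s\{2\|\Sigma_\theta(t)\|\}^{r/2}$. The ratio is at most $\{1+O(\varepsilon)\}4^{-r/2}$, and $r/2=s/(2s+1)$.

If $\theta\in\mathcal G$, then $\nu=0$. Apply (A.3) with $y=0$ and $1/\tau=(1+\varepsilon)\bar\sigma^2\|K\|^2$. Since $p/m\to0$, with probability tending to one,

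$$|N|^2\le2(1+\varepsilon)\bar\sigma^2\|K\|^2+2\varepsilon'=q^2/(1+\varepsilon)+2\varepsilon'\quad\text{on }I.$$

Taking $\varepsilon'$ small shows that the guide is accepted with probability tending to one.

**Part (b).** Let $\Sigma=\Sigma_{\theta^\circ}(t_*)$, and let $e$ be a unit eigenvector for $\sigma^2=\|\Sigma\|$. Put $a^2=(1-\varepsilon)\ell/2$. By Fact 2 and scaling, choose $\varphi\in(1-\varepsilon)\mathcal H_1$ with uniformly bounded support such that

$$\|\varphi\|=\sigma a/\sqrt m,\qquad \varphi(0)\ge\{1-O(\varepsilon)\}A_s\|\varphi\|^r.$$

By (10),

$$\psi\varphi(0)\ge\{1-O(\varepsilon)\}\,4^{-r/2}\rho_{\theta^\circ}(t_*).$$

Use the $n_*$ windows of Section A.3. Independently in each window, add no bump with probability $1-\pi_n$, where $\pi_n=e^{-3\ell/4}$. Otherwise add $\pm\psi\varphi\{(t-t_0)/h\}e$, with a fair random sign. As before, this prior is supported in $\Theta$. Write $\bar P$ for the joint law of parameter and data, and condition on a design as in Step 2.

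The two bumps correspond to $\zeta=\pm ae$ in (A.6). Let $\mathcal L_\pm$ be their likelihood ratios against $\theta^\circ$ in one window.

We first show that the mixture cannot be distinguished from $\theta^\circ$. Let $\mathsf k$ be the cumulant function of the exponential family. Let $\vartheta_i$ be the natural parameters at $\theta^\circ$, and let $\delta_i$ be their increments. Then

$$\log E_0\mathcal L_\pm^2=\sum_i\{\mathsf k(\vartheta_i+2\delta_i)-2\mathsf k(\vartheta_i+\delta_i)+\mathsf k(\vartheta_i)\}=a^2+o(1).$$

The chi-squared divergence of the mixture from $P_{\theta^\circ}$ is therefore at most

$$(1+2\pi_n^2e^{a^2})^{n_*}-1\le\exp(2e^{-\varepsilon\ell/2})-1\to0.\tag{A.10}$$

Next we show that no procedure can find the signs of all the bumps present. By (A.7) and Chebyshev's inequality for $e^TU$,

$$E_0\min(\mathcal L_+,\mathcal L_-)\ge\tfrac12e^{-a^2/2-2a}.$$

So in each window, the probability that a bump is present and its sign is guessed wrongly is at least $\pi_ne^{-a^2/2-2a}/4$. The posterior is again a product. The probability of making no such error is thus at most

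$$\exp(-n_*\pi_ne^{-a^2/2-2a}/4).$$

This tends to zero, because $n_*\pi_ne^{-a^2/2}\sim e^{3\varepsilon\ell/20}$ and $a=o(\ell)$.

Let $\mathcal N$ be the event that $\tilde\rho<\psi\varphi(0)$ at every center. If $\mathcal N$ occurs and the band covers, the sign of $e^T(\tilde\theta-\theta^\circ)(t_0)$ is correct for every bump present. Hence $\bar P(\mathcal N\cap\{\text{cover}\})\to0$.

Honesty now gives $\bar P(\mathcal N)\le\alpha+o(1)$. Since $\mathcal N$ depends only on the data, (A.10) gives $P_{\theta^\circ}(\mathcal N)\le\alpha+o(1)$. Finally, $\rho_{\theta^\circ}(t_0)\sim\rho_{\theta^\circ}(t_*)$ at all centers, which proves (b).

**Part (c).** Choose $K$ with $B(K)+\sqrt\varepsilon\|K\|\le2A_s\varepsilon^{r/2}$. Accept the guide if, throughout $I$,

$$|\hat\theta_K-\hat\gamma|^2\le\psi^2\|K\|^2(\operatorname{tr}\bar\Sigma/m+\varepsilon/2).$$

On acceptance, use center $\hat\gamma$ and radius $\psi\{B(K)+2\sqrt\varepsilon\|K\|\}$, which is $O(\varepsilon^{r/2})\rho_\theta$. Otherwise use the band of Theorem 2.1(a).

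Since $\ell/m\to0$, inequality (A.3) with $y=0$ and a small fixed $\tau$ shows that a correct guide is accepted with probability tending to one.

For coverage, suppose first that $|\nu|\le\sqrt\varepsilon\|K\|$ on $I$. Then $|\eta|/\psi\le B(K)+\sqrt\varepsilon\|K\|$, so the narrow band covers.

Otherwise, fix a point $t$ where this bound on $\nu$ fails. Given the pilot sample, $t$ is nonrandom. By (A.2) and Chebyshev's inequality,

$$|\nu(t)+N(t)|^2=\{1+o_P(1)\}|\nu(t)|^2+\|K\|^2\operatorname{tr}\bar\Sigma/m+o_P(1).$$

So the guide is rejected with probability tending to one, uniformly, and Theorem 2.1(a) gives coverage. As $\varepsilon$ is arbitrary, (c) follows. ∎
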